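# Classification of a Spatial Gaussian Observation with Unknown Correlation: The Optimal Error Exponent on a Grid and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observation at the centre of a regular grid of $n$ sites is to be assigned to one of two populations with different regression means and common stationary Gaussian errors. The other sites form a labelled training sample. The means, the sill and the correlation function are unknown. We find the largest fraction of the Bayes error exponent that any rule can guarantee as the grid grows and the Bayes error tends to zero. The result holds for nonparametric classes whose normalized inverse spectral densities are equicontinuous and polynomially bounded below, under mild conditions on the separation and the design. The whole exponent is attainable if $\Delta^2\le 2n\lambda_{\min}(R)$, where $\Delta$ is the marginal Mahalanobis distance and $R$ is the correlation matrix. The constant 2 is sharp. For infill sampling in dimension $m$, with constant means and regular nuggetless spectra, the transition occurs at smoothness $m/2$. One rule attains the Bayes exponent for all rougher fields. No rule attains it for two smoother fields that differ in smoothness or high-frequency anisotropy.

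**Keywords:** Gaussian random field, Bayes discriminant function, unknown spatial correlation, expected error rate, error exponent, infill asymptotics.

## 1 Introduction

An observation is easier to classify when it is correlated with the training sample, because part of its error can be predicted and removed. For a densely sampled field without a nugget, almost all of the error can be removed, and the Bayes error is extremely small. The Bayes rule achieves this by using the true correlation function. We ask how much of the gain remains when that function must be learned from the same data.

Spatial discriminant analysis goes back to Switzer [1] and Mardia [2]. Expansions of the expected error rate (EER) were obtained in [3] for an observation independent of the training sample. Dučinskas [4] removed the independence restriction, with unknown means and sill but known correlation. Parametric uncertainty in the correlation was treated in [5], and the resulting type of approximation was examined for infill and increasing-domain designs in [6]. These works study a particular plug-in rule. Moreover, the expansion in [4] requires the largest eigenvalue of the correlation matrix to stay bounded, which excludes infill. Its remainder $O(n^{-2})$ would in any case be far larger than the Bayes error there.

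Results on prediction and estimation suggest that learning the correlation should cost nothing. Under infill, kriging with a suitably misspecified or estimated covariance can have asymptotically optimal mean squared error [7, 8]. Maximum likelihood estimates the identifiable covariance parameters efficiently in a broad class of models [9]. For classification, we show that this expectation is correct up to an explicit threshold and false beyond it.

A rule is judged here by the fraction of the Bayes error exponent that it guarantees. This criterion is due to Feder and Merhav [10], as is the idea of adding a multiple of the exponent to the log-likelihood. Exact fractions smaller than one are known for erasure and list decoding over memoryless channels [11]. Minimax exponents for Gaussian detection with uncertain covariance have been studied at a fixed false alarm probability [12, 13]. Our converse uses the change of measure of Shannon, Gallager and Berlekamp [14].

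All results below concern regular grids and are proved under assumptions (A1)–(A3) of Section 3. Theorem 1 gives the optimal fraction over all rules as an explicit spectral functional. It is attained by a plug-in linear discriminant function with a modified covariance estimator. Theorem 2 establishes the threshold $\Delta^2=2n\lambda_{\min}(R)$ and evaluates the loss far above it. Theorem 3 gives the transition at smoothness $m/2$ under infill. It also shows that no rule keeps a positive fraction of the Bayes exponent over the whole Matérn family. To our knowledge, these results are new.

## 2 Model, concepts and definitions

Let $S=\{-N,\dots,N\}^m$ and $n=(2N+1)^m$. Limits are taken as $N\to\infty$. The dimension $m$ and the prior probabilities $\pi_1,\pi_2>0$ are fixed. Everything else may depend on $N$, so both increasing-domain and infill sampling are covered.

In population $\Omega_l$, $l=1,2$, we observe

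$$Z(s)=x'(s)\beta_l+\varepsilon(s).$$

Here $x(s)$ is a nonrandom vector with $x(0)\ne0$, and $\varepsilon$ is a centred stationary Gaussian field on $\mathbb Z^m$ with spectral density $F$. The labels of all sites of $S\setminus\{0\}$ are given, and $Z(0)$ is to be classified.

The symbol $\int$ without a domain denotes the average over the torus $[-\pi,\pi]^m$. Put $\hat w(\omega)=\sum_s w(s)e^{i\omega's}$. For an even function $H$, define the symmetric matrix $K(H)$ on $\mathbb R^S$ by $w'K(H)w=\int|\hat w|^2H$. Its compression to a subspace $V$ is denoted by $K_V(H)$. The covariance matrix of all $n$ observations is $K(F)=\sigma^2R$, where $\sigma^2$ is the sill.

Put $\beta'=(\beta_1',\beta_2')$ and $\delta=x'(0)(\beta_1-\beta_2)$, and let $e$ be the indicator vector of site 0. Let $X$ have the row $(x'(s),0)$ or $(0,x'(s))$ at a training site, according to its label, and the row $(x'(0),x'(0))/2$ at site 0. Then

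$$Z\sim N_n\bigl(X\beta\pm\delta e/2,\;K(F)\bigr),$$

with the plus sign when $Z(0)$ comes from $\Omega_1$.

The marginal and conditional Mahalanobis distances are given by $\Delta^2=\delta^2/\sigma^2$ and $\Delta_0^2=\delta^2e'K(F)^{-1}e$. When $\Psi=(\beta,F)$ is known, the Bayes error is [4]

$$P_B(\Psi)=\sum_{l=1}^2\pi_l\Phi\bigl(-\Delta_0/2+(-1)^l\gamma/\Delta_0\bigr),\qquad\gamma=\ln(\pi_1/\pi_2).\tag{1}$$

We also put

$$\Gamma=\frac{\Delta^2}{n\lambda_{\min}(R)}.$$

**Definition 1.** For $\delta\neq0$, the *profile* of $\Psi$ is $g=\delta^2/(nF)$. We write $g=cp$, where $c=\int g$ is the *scale* and $p$ is the *shape*.

Prior knowledge is described by a nonempty set $\mathcal G_n$ of positive, even, continuous profiles. The model $\mathcal M_n$ consists of all $\Psi$ with profile in $\mathcal G_n$.

**Definition 2.** Let $P(\psi;\Psi)$ be the EER of a possibly randomized rule $\psi$, that is, its error probability averaged over all the data. The *efficiency* of $\psi$ is

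$$\operatorname{eff}_n(\psi)=\inf_{\Psi\in\mathcal M_n}\frac{\ln P(\psi;\Psi)}{\ln P_B(\Psi)}\in[0,1].$$

Efficiency $\xi$ thus means that $P\le P_B^{\,\xi}$ throughout the model.

For profiles $g_i=c_ip_i$, $i=1,2$, and $0<t<1$, put

$$\bar g=tg_1+(1-t)g_2,\qquad\bar c=tc_1+(1-t)c_2,\qquad u=tc_1/\bar c.$$

Define

$$C_t(g_1,g_2)=\frac12\int\left\{\ln\frac{\bar g}{g_1^tg_2^{1-t}}+\frac{t(1-t)g_1g_2}{\bar g}\right\},\qquad
\xi(g_1,g_2)=\sup_{0<t<1}\frac{8C_t(g_1,g_2)}{\bar c}.\tag{2}$$

Note that $\xi(g,g)=1$. We have $C_t=B+\bar cJ_u/8$, where

$$B=\frac12\int\ln\frac{\bar g}{g_1^tg_2^{1-t}}\ge0,\qquad
J_u(p_1,p_2)=4u(1-u)\int\frac{p_1p_2}{up_1+(1-u)p_2}.\tag{3}$$

Since shapes have integral one,

$$1-J_u(p_1,p_2)=\int\frac{\{up_1-(1-u)p_2\}^2}{up_1+(1-u)p_2}.\tag{4}$$

Hence $J(p_1,p_2)=\max_{0\le u\le1}J_u(p_1,p_2)$ is less than one unless $p_1=p_2$.

We call $t=c_2/(c_1+c_2)$ the *balanced* value. It gives $u=1/2$, $\bar c\le2\min(c_1,c_2)$ and

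$$B=B^*(p_1,p_2,t):=\frac12\int\ln\frac{p_1+p_2}{p_1^tp_2^{1-t}}+\frac{t\ln t+(1-t)\ln(1-t)}2.\tag{5}$$

Let $d(p,\tilde p)=\int(|p-\tilde p|+|\ln p-\ln\tilde p|)$. Suppose each $p_i$ is replaced by a function $\tilde p_i$, not necessarily normalized, with $d(p_i,\tilde p_i)\le\kappa$. With $c_1,c_2,t$ held fixed, the new values satisfy

$$|\tilde B-B|\le2\kappa,\qquad|\tilde C_t-C_t|\le2\kappa(1+\bar c).\tag{6}$$

Indeed, the integrand of $B$ is 1-Lipschitz in each $\ln p_i$, and that of $J_u$ is 4-Lipschitz in each $p_i$.

**Lemma 1.** *Let $V\subset\mathbb R^S$ be subspaces of dimension $n-o(n)$ whose orthogonal projections $\Pi$ converge strongly to the identity of $\ell^2(\mathbb Z^m)$. Let $v_0\neq0$ be a fixed finitely supported sequence, and put $v=\Pi v_0$. The following statements hold uniformly for $H,H_1,H_2$ in a compact set of strictly positive, even, continuous functions.*

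*(a) $\ln\det K_V(H)=n\int\ln H+o(n)$ and $v'K_V(H)^{-1}v=\int|\hat v_0|^2/H+o(1)$.*

*(b) Let $\phi_i$ be normal densities on $V$ with covariances $K_V(H_i)/(nc_i)$, and put $\tilde p_i=|\hat v_0|^2/H_i$. Suppose that $t$ is balanced, or that $c_1,c_2$ are bounded away from zero. Then, uniformly in such $t,c_1,c_2$,*

$$L(t):=-\ln\int_V\phi_1^t\phi_2^{1-t}=\begin{cases}n\{\tilde C_t+o(1+\bar c)\}&\text{if the means differ by }v,\\ n\{\tilde B+o(1+\bar c)\}&\text{if the means are equal.}\end{cases}$$

*Proof.* Szegő's theorem for multilevel Toeplitz matrices [15] states that $n^{-1}\ln\det K(H)\to\int\ln H$ for positive continuous $H$. By eigenvalue interlacing, compression to $V$ changes the log-determinant by $o(n)$. Uniformity follows by using a finite net.

Next,

$$v'K_V(H)^{-1}v=\sup_{w\in V}\Bigl\{2w'v_0-\int|\hat w|^2H\Bigr\}.$$

The supremum over all of $\ell^2$ is $\int|\hat v_0|^2/H$, attained at $\hat w_H=\hat v_0/H$. The vectors $w_H$ form a compact set, so $\Pi w_H\to w_H$ uniformly. This proves (a).

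For normal densities with covariances $\Sigma_1,\Sigma_2$ and mean difference $\mu$,

$$L(t)=\frac{t(1-t)}2\mu'\Sigma^{-1}\mu+\frac12\ln\frac{\det\Sigma}{(\det\Sigma_1)^{1-t}(\det\Sigma_2)^t},\qquad\Sigma=(1-t)\Sigma_1+t\Sigma_2.$$

In our case $\Sigma=\bar c\,K_V((1-u)H_1+uH_2)/(nc_1c_2)$, and (a) applies. Replacing $\dim V$ by $n$ in the scalar factors causes an error $o(n)\ln\{\bar c/(c_1^tc_2^{1-t})\}$. This nonnegative logarithm is at most $\ln2$ for balanced $t$. It is $O(1+\bar c)$ when the scales are bounded away from zero. □

## 3 The optimal exponent of EER

For an integer $r\ge1$, let $S^\circ=\{-N+r,\dots,N-r\}^m$. Let $A:\mathbb R^S\to\mathbb R^{S^\circ}$ be the $r$th power of the discrete Laplacian, with symbol

$$a(\omega)=\Bigl\{\sum_{i=1}^m(2-2\cos\omega_i)\Bigr\}^r.$$

Write $K^\circ$ for compression to $\mathbb R^{S^\circ}$, so that $AK(F)A'=K^\circ(a^2F)$. We use three assumptions.

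**(A1)** The shapes of the profiles in $\bigcup_n\mathcal G_n$ are equicontinuous. For some fixed $b\ge1$, those of $\mathcal G_n$ satisfy $p(\omega)\ge\{(|\omega|+1/N)/b\}^b$.

**(A2)** $\inf_{\mathcal G_n}nc\to\infty$, and $\sup_{\mathcal G_n}c\le\exp(n)$ for large $n$.

**(A3)** For some fixed $r>b/4$ and some $\chi_n\to0$, all $\beta$ satisfy

$$\|AX\beta\|_\infty+|x'(0)(\beta_1-\beta_2)|\le\chi_n\|AX\beta\|_2.$$

Assumption (A1) permits the large low-frequency power that arises under infill. By Lemma 2 below, the first part of (A2) says that the Bayes error tends to zero. Assumption (A3) is a small-leverage condition on the differenced design.

**Remark 1.** For constant means, (A3) holds for every $r$ under the following condition.

**(L)** The number of pairs of neighbouring training sites in $[-N/2,N/2]^m$ with different labels tends to infinity.

In this case $AX\beta=\delta Ay$, where $y=\pm1/2$ codes the labels and $y(0)=0$. It suffices to show that $\|Ay\|_2\to\infty$. A bounded function on $\mathbb Z^m$ annihilated by $A$ has Fourier transform supported at the origin, so it is constant. By compactness of the set of two-valued configurations, every differently labelled neighbouring pair far from site 0 therefore lies within a fixed distance of a site where $Ay\ne0$. At such a site $|Ay|\ge1/2$, and the claim follows.

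Let $\mathcal P$ be the uniform closure of the set of shapes. It is compact, and its elements satisfy $p_*\le p\le M$, where $p_*=(|\omega|/b)^b$ and $M$ is a constant. Fix $r>b/4$ and put $H_p=a^2/p$, with $H_p(0)=0$. Since $H_p=O(|\omega|^{4r-b})$, the map $p\mapsto H_p$ is continuous from $\mathcal P$ into the space of continuous functions.

For $0<\tau\le1$, put

$$\kappa(\tau)=(M+2)\int\ln\bigl\{(1+6\tau M/a^2)(1+\tau/p_*)\bigr\}.$$

By dominated convergence, $\kappa(\tau)\to0$ as $\tau\to0$. Moreover, for $p\in\mathcal P$,

$$\frac{a^2}{H_p+6\tau}\le\tilde p\le p+\tau\quad\Longrightarrow\quad d(p,\tilde p)\le\kappa(\tau).\tag{7}$$

The function $B^*$ is continuous on $\mathcal P^2\times[0,1]$, and

$$B^*(p_1,p_2,t)>0\quad\text{unless }p_1=p_2\text{ and }t=1/2.\tag{8}$$

For $0<t<1$, this is the equality case of the arithmetic–geometric mean inequality. For $t=0,1$, it follows directly from (5).

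**Lemma 2.** *Under (A1) and (A2), uniformly over $\mathcal M_n$,*

$$\Delta_0^2\sim nc,\qquad-\ln P_B\sim nc/8,\qquad\Gamma\sim\max g.$$

*Proof.* We have

$$\frac{\Delta_0^2}{nc}=\sup_{z\in\mathbb R^S}\Bigl\{2z(0)-\int|\hat z|^2/p\Bigr\}\le\int p=1.$$

Restricting to $z=A'w$ gives the lower bound $(Ae)'K^\circ(H_p+\tau)^{-1}Ae$. By Lemma 1 and (7), this is at least $1-\kappa(\tau)-o(1)$. The first claim follows, and (1) gives the second.

Next, $\Gamma=c/\lambda_{\min}(K(1/p))\le c\max p$. Take $z=A'w$ with $w(s)=e^{-i\omega_0's}$ on $S^\circ$. Its Rayleigh quotient for $K(1/p)$ is the ratio of the Fejér means of $H_p$ and $a^2$ at $\omega_0$. This tends to $1/p(\omega_0)$, uniformly in $p\in\mathcal P$ and in $\omega_0$ outside any fixed neighbourhood of zero. Equicontinuity completes the proof. □

**Theorem 1.** *Under (A1)–(A3),*

$$\sup_\psi\operatorname{eff}_n(\psi)=\xi_n+o(1),\qquad\xi_n=\inf_{g_1,g_2\in\mathcal G_n}\xi(g_1,g_2).\tag{9}$$

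*The upper bound on the efficiency requires only (A1) and (A2). It remains valid when $\beta$, with $\delta\neq0$, is fixed and known.*

*Proof.* Steps 1–3 construct and analyse a rule. Steps 4 and 5 prove the converse. Fix $0<\eta<1/4$.

*Step 1. The rule.* Put $\zeta=\xi_n-\eta$. If $\zeta\le0$, every rule has efficiency at least $\zeta$, so suppose that $\zeta>0$.

Choose $\tau_0$ with $\kappa(\tau_0)\le\eta$. Choose a finite set $\mathcal P_0\subset\mathcal P$ such that every $H_p$ is within $\tau_0$ of some $H_{p_0}$, $p_0\in\mathcal P_0$. Let $c_0$ be the minimum of $B^*$ over the triples with

$$\|H_{p_1}-H_{p_2}\|_\infty\ge\tau_0\quad\text{or}\quad t\ge2/3.$$

By (8), $c_0>0$. Take $\tau\le\min(\eta,\tau_0)$ so small that $\kappa=\kappa(\tau)$ satisfies

$$\kappa\le c_0/8,\qquad5\kappa(1+x)\le\eta x/16\quad\text{for all }x\ge c_0/2.\tag{10}$$

Partition $\mathcal P$ into finitely many small cells, and partition the range of $\ln c$ into $O(n)$ short intervals. This yields a set $\mathcal N_n\subset\mathcal G_n$ of size $O(n)$ in which every $g=cp\in\mathcal G_n$ has a representative $g_1=c_1p_1$ with

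$$|c_1/c-1|\le\tau,\qquad\|H_{p_1}-H_p\|_\infty\le\tau,\qquad\|H_{p_1}-(c_1/c)H_p\|_\infty\le\tau.\tag{11}$$

Let $V$ be the orthogonal complement of the range of $AX$ in $\mathbb R^{S^\circ}$. By (A3), each coordinate vector has projection of norm at most $\chi_n$ on that range. In particular, the range has dimension at most $n\chi_n^2$. So Lemma 1 applies to $V$, with $v_0=Ae$ and $\hat v_0=a$.

Also by (A3), there is a vector $z$ with $\|z\|_2\le\chi_n$ and $z'AX\beta=\delta$ for all $\beta$. Put $\hat\delta=z'AZ$. Round it to the nearest number $\tilde\delta$ of the form $\pm\exp(j\sqrt{\chi_n})$, $j\in\mathbb Z$, and set

$$U=\Pi AZ/\tilde\delta.$$

For $g=cp\in\mathcal N_n$, let $\phi_{l,g}$ be the normal density on $V$ with mean $(-1)^{l-1}v/2$ and covariance $K_V(H_p+2\tau)/(nc)$. Choose $\hat l$ and $g^*=c^*p^*$ to maximize

$$\ln\phi_{l,g}(U)+\zeta nc/8,\qquad l\in\{1,2\},\quad g\in\mathcal N_n.\tag{12}$$

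Define $H^*$ as follows.

- If $c^*\ge c_0$, put $H^*=H_{p^*}+2\tau$.
- If $c^*<c_0$, put $H^*=H_{p_0}+3\tau_0$, where $p_0\in\mathcal P_0$ and $\|H_{p_0}-H_{p^*}\|_\infty\le\tau_0$.

Assign $Z(0)$ to $\Omega_1$ when the plug-in linear discriminant function

$$W=v'K_V(H^*)^{-1}U$$

is positive, and to $\Omega_2$ otherwise. When $c^*\ge c_0$, this decision equals $\hat l$ almost surely.

*Step 2. Reduction to the representative.* By symmetry, suppose that $Z(0)$ comes from $\Omega_1$. Let the true profile be $g=cp$, with representative $g_1$. All estimates below are uniform over $\mathcal M_n$.

The normal variable $\hat\delta/\delta-1$ has mean $O(\chi_n)$ and variance $O(\chi_n^2/(nc))$. Its modulus exceeds $\sqrt{\chi_n}$ with probability at most $2\exp\{-nc/(C\chi_n)\}$ for a constant $C$. This is negligible on the exponential scale $nc$. Outside this event, $\tilde\delta$ takes one of at most five nonrandom values, each with $\theta=\delta/\tilde\delta\to1$. By the union bound, it suffices to analyse the rule with $\tilde\delta$ fixed at one of them. Then

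$$U\sim N\Bigl(\frac{\theta v}2,\frac{K_V(G)}{nc_1}\Bigr),\qquad G=\theta^2\frac{c_1}{c}H_p.$$

For large $n$, (11) gives

$$\tau/2\le H_{p_1}+2\tau-G\le4\tau,\qquad G\ge2H_p/3.$$

If $\Sigma_1>\Sigma$, the ratio of the $N(\mu,\Sigma)$ density to the $N(\mu_1,\Sigma_1)$ density is at most

$$\Bigl(\frac{\det\Sigma_1}{\det\Sigma}\Bigr)^{1/2}\exp\Bigl\{\tfrac12(\mu-\mu_1)'(\Sigma_1-\Sigma)^{-1}(\mu-\mu_1)\Bigr\}.$$

We apply this to the density of $U$ and $\phi_{1,g_1}$. The quadratic form is $o(nc)$ because $\theta\to1$.

To bound the determinants, let $w_i$ be orthonormal eigenvectors of $K_V(G)$. Its eigenvalues are $\int|\hat w_i|^2G$, and $\sum_i|\hat w_i|^2\le n$. Jensen's inequality for the convex function $\ln(1+4\tau/x)$ bounds the logarithm of the determinant ratio by

$$n\int\ln(1+4\tau/G)\le n\kappa.$$

Consequently,

$$\text{the density of }U\text{ is at most }e^{n\kappa+o(nc)}\phi_{1,g_1}.\tag{13}$$

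*Step 3. The error probability.* Suppose an error occurs, and denote the maximizer in (12) by $(l,g_2)$. There are three cases.

*Case I: $c_2<c_0$ and $\|H_{p_1}-H_{p_2}\|_\infty<\tau_0$.* Then $H_p\le H^*\le H_p+6\tau_0$, and $H^*$ is one of at most $|\mathcal P_0|$ functions. Fix one of them and put $I=v'K_V(H^*)^{-1}v$. Lemma 1 and (7) give $I\ge1-\eta-o(1)$. The corresponding $W$ is normal, with mean $\theta I/2$ and variance at most $\theta^2I/(nc)$. So this case contributes at most

$$|\mathcal P_0|\exp\{-(1-\eta-o(1))nc/8\}.$$

In the other two cases we use the fact that $(l,g_2)$ scores at least as high as $(1,g_1)$ in (12). For fixed $(l,g_2)$, Markov's inequality bounds the probability of this event under $\phi_{1,g_1}$ by

$$\exp\bigl\{-\zeta nc_1/8-[L(t)-\zeta n\bar c/8]\bigr\},\qquad L(t)=-\ln\int_V\phi_{1,g_1}^t\phi_{l,g_2}^{1-t}.\tag{14}$$

We show that a suitable $t$ makes the square bracket at least $2n\kappa$. In both cases we use Lemma 1(b), (6), (7) and (10).

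*Case II: either $c_2<c_0$ and $\|H_{p_1}-H_{p_2}\|_\infty\ge\tau_0$, or $c_2\ge c_0$ and $c_1<c_0/2$.* Take the balanced $t$. Then $\bar c\le2c_0$, and $B\ge c_0$ by the definition of $c_0$. For either value of $l$, the bracket is at least

$$n\{c_0-2\kappa-c_0/4-o(1)\}\ge2n\kappa.$$

*Case III: $c_2\ge c_0$ and $c_1\ge c_0/2$.* An error now forces $l=2$. By the definition of $\xi_n$, some $t$ satisfies $8C_t(g_1,g_2)\ge(\zeta+\eta/2)\bar c$. Since $\bar c\ge c_0/2$, the bracket is at least

$$n\{\eta\bar c/16-(1+\bar c)(2\kappa+o(1))\}\ge2n\kappa.$$

Sum (14) over the $O(n)$ competitors and apply (13). Cases II and III together contribute at most

$$O(n)e^{-n\kappa}\exp\{-\zeta(1-\tau)nc/8+o(nc)\}.$$

By Lemma 2, the efficiency of the rule is at least $\xi_n-2\eta-o(1)$.

*Step 4. A least favourable pair.* We now choose the constants afresh and do not use (A3). If $\xi_n\ge1-2\eta$, the bound $\operatorname{eff}_n\le1$ suffices. Otherwise, choose $g_1,g_2\in\mathcal G_n$ with

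$$\xi(g_1,g_2)\le\xi_n+\eta\le1-\eta.$$

The balanced $t$ gives $J_{1/2}+8B^*/\bar c\le1-\eta$. The compact set $\{J_{1/2}\le1-\eta\}\subset\mathcal P^2$ does not meet the diagonal. By (8), $B^*$ has a positive lower bound on it, uniformly in $t$. Hence $c_1,c_2\ge c_*$ for some $c_*>0$ independent of $n$. Choose $\tau$ so that $\kappa=\kappa(\tau)$ satisfies

$$3\kappa(1+x)\le\eta x/8\quad\text{for all }x\ge c_*.\tag{15}$$

Fix $\beta$ with $\delta\ne0$. Under $\Omega_l$ and profile $g_l$, the vector $(Z-X\beta)/\delta$ has law

$$P_l=N\bigl((-1)^{l-1}e/2,\;K(1/p_l)/(nc_l)\bigr).$$

Let $\tilde P_l$ be the same law with $p_l$ replaced by $p_l+\tau$. We claim that, for large $n$,

$$P_l\ge e^{-n\kappa}\tilde P_l\quad\text{as measures}.\tag{16}$$

The linear map $z\mapsto(Az,\,z|_{S\setminus S^\circ})$ has determinant $\det K^\circ(a)$. By Jensen's inequality, this is at least $\exp(|S^\circ|\int\ln a)$. Apply the map to a vector with covariance $K(1/p_l)$. The Hadamard–Fischer inequality gives

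$$\det K(1/p_l)\,\{\det K^\circ(a)\}^2\le\Bigl(\int1/p_l\Bigr)^{n-|S^\circ|}\det K^\circ(H_{p_l}+\tau).$$

By (A1), the logarithm of the first factor on the right is $O(N^{m-1}\ln N)=o(n)$. Lemma 1(a) now yields

$$\ln\frac{\det K(1/p_l)}{\det K(1/(p_l+\tau))}\le n\int\ln\bigl\{(1+\tau p_l/a^2)(1+\tau/p_l)\bigr\}+o(n)\le n\kappa+o(n).$$

The two laws have the same mean, and $\tilde P_l$ has the smaller covariance. This proves (16).

*Step 5. Change of measure.* Let $\phi_l$ be the density of $\tilde P_l$, and define $L(t)$ from $\phi_1,\phi_2$. Apply Lemma 1(b) with $V=\mathbb R^S$ and $v_0=e$. Together with (6), (7) and (15), it gives

$$L(t)\le(\xi_n+2\eta)n\bar c/8\qquad(0<t<1).$$

The ratio $L(t)/\bar c$ is positive on $(0,1)$ and vanishes at the endpoints. Take a maximizer $t$, and let $h\le(\xi_n+2\eta)n/8$ be the maximum. At this point $L=h\bar c$ and $dL/dt=h(c_1-c_2)$.

Let $Q$ be the normal law with density $e^{L(t)}\phi_1^t\phi_2^{1-t}$, and put $Y_l=\ln(dQ/d\tilde P_l)$. Since $dL/dt=E_Q\ln(\phi_2/\phi_1)$,

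$$E_QY_1=L+(1-t)\frac{dL}{dt}=hc_1,\qquad E_QY_2=L-t\frac{dL}{dt}=hc_2.$$

Choose coordinates in which $\tilde P_l=N(0,I)$ and $Q=N(\mu,\operatorname{diag}(d_i))$. Then

$$E_QY_l=\tfrac12\sum_i(d_i-1-\ln d_i+\mu_i^2),\qquad\operatorname{Var}_QY_l=\sum_i\bigl\{\tfrac12(d_i-1)^2+d_i\mu_i^2\bigr\}.$$

The inequality $(x-1)^2\le2\max(1,x)(x-1-\ln x)$ gives

$$\operatorname{Var}_QY_l\le2\max(1,\max_id_i)\,E_QY_l.$$

The precision matrix of $Q$ is a convex combination of those of $\tilde P_1$ and $\tilde P_2$. Since $\tau\le p_i+\tau\le M+1$ and $c_i\ge c_*$, it follows that $\max(1,\max_id_i)=O(c_l)$. Thus $\operatorname{Var}_QY_l=O(nc_l^2)$, and Chebyshev's inequality gives

$$Q\{Y_l>(\xi_n+3\eta)nc_l/8\}=O(1/n).$$

For any rule there is an $l$ such that it rejects $\Omega_l$ with $Q$-probability at least $1/2$. For large $n$, its error under $\tilde P_l$ is then at least $\tfrac14\exp\{-(\xi_n+3\eta)nc_l/8\}$. By (15) and (16), its EER at profile $g_l$ is at least

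$$\tfrac14\pi_l\exp\{-(\xi_n+4\eta)nc_l/8\}.$$

Lemma 2 gives $\operatorname{eff}_n(\psi)\le\xi_n+4\eta+o(1)$, uniformly in $\psi$. Letting $\eta\to0$ in both bounds proves (9). □

We next determine when the whole Bayes exponent can be attained.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) If $\limsup_n\sup_{\mathcal M_n}\Gamma\le2$, then some sequence of rules has efficiency tending to one.*

*(b) Let $g_n\in\mathcal G_n$ be any sequence of profiles with $\liminf_n\Gamma>2$. For every sufficiently small $\vartheta>0$ there are profiles $\tilde g_n$ with $|\tilde g_n/g_n-1|\le\vartheta$ such that the classes $\{g_n,\tilde g_n\}$ satisfy (A1) and (A2) and, over these classes,*

$$\limsup_n\sup_\psi\operatorname{eff}_n(\psi)<1.$$

*This holds even when $\beta$ is known.*

*(c) If $\inf_{\mathcal M_n}\Gamma\to\infty$, then*

$$\sup_\psi\operatorname{eff}_n(\psi)=\inf_{g_1,g_2\in\mathcal G_n}J(p_1,p_2)+o(1).$$

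*Proof.* By Lemma 2, we may replace $\Gamma$ by $\max g$ throughout.

(a) Take $t=1/2$ and put $y=(g_1-g_2)/(g_1+g_2)$. Then

$$8C_{1/2}-\bar c=\int\{-2\ln(1-y^2)-\bar gy^2\}\ge\int(2-\bar g)y^2.\tag{17}$$

If $g_1,g_2\le\Gamma_0$ with $\Gamma_0\ge2$, the right side is at least $-(1-2/\Gamma_0)\bar c$. Hence $\xi(g_1,g_2)\ge2/\Gamma_0$. It follows that $\xi_n\to1$, and Theorem 1 applies.

(b) Write $g=g_n=cp$. Choose constants $\theta_0<1$ and $\Gamma_0>2$ with $\theta_0\max g\ge\Gamma_0$ for large $n$. By equicontinuity, the symmetric set $\{g\ge\theta_0\max g\}$ contains a ball of fixed radius. Inside this set, take two even tent functions of fixed width with disjoint supports. A suitable linear combination $h$ of them is uniformly Lipschitz, satisfies $|h|\le1$ and $\int gh=0$, and has $\int h^2$ bounded away from zero.

Put $\tilde g=g(1+\vartheta h)$. It has scale $c$, and (A1) holds after increasing $b$. Let $T=\int gh^2$. Then $T\le c$, the ratio $T/c$ is bounded away from zero, and $\int h^2\le T/\Gamma_0$.

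For the pair $(g,\tilde g)$, Taylor's formula gives, uniformly in $t$ and $n$,

$$8B=\{2t(1-t)+O(\vartheta)\}\vartheta^2\int h^2\le\{\tfrac12+O(\vartheta)\}\frac{\vartheta^2T}{\Gamma_0}.$$

By (4), the identity $\int gh=0$ and the Cauchy–Schwarz inequality,

$$c(1-J_u)\ge\frac{(2t-1)^2c+(1-t)^2\vartheta^2T}{1+\vartheta}\ge\frac{\vartheta^2T}{(1+\vartheta)(4+\vartheta^2)}.$$

Therefore

$$\xi(g,\tilde g)\le1-\frac{\vartheta^2T}{4c}\Bigl\{1-\frac2{\Gamma_0}-O(\vartheta)\Bigr\}.$$

For small fixed $\vartheta$, this is bounded away from one. The upper bound in Theorem 1 gives the claim.

(c) Since $\max g\le Mc$, all scales tend to infinity. When $c_1,c_2\ge1$, we have

$$0\le2B\le\ln\bar c+\int\ln(M/p_*).$$

So $B/\bar c\to0$ uniformly. As $t$ ranges over $(0,1)$, so does $u$. Thus $\xi(g_1,g_2)=J(p_1,p_2)+o(1)$ uniformly, and Theorem 1 applies. □

## 4 Infill sampling, examples and discussion

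Now fix a nuggetless field on $\mathbb R^m$ with covariance $\int_{\mathbb R^m}e^{i\omega's}f(\omega)\,d\omega$. Observe it at the sites $s/N$, $s\in S$, of the domain $D=[-1,1]^m$.

Call $f$ *regular with smoothness* $\nu>0$ if it is even, positive and continuously differentiable, and

$$|\nabla\ln f(\omega)|\le\frac C{1+|\omega|},\qquad\frac{f(\omega)}{\varphi(\omega)}\to1\quad(|\omega|\to\infty).$$

Here the *tail* $\varphi$ is positive, continuous away from zero and homogeneous of degree $-(2\nu+m)$. All Matérn densities with geometric anisotropy are regular, as are their finite sums. Put

$$F_\varphi(\omega)=(2\pi)^m\sum_{j\in\mathbb Z^m}\varphi(\omega+2\pi j),\qquad p_\varphi=\frac{1/F_\varphi}{\int1/F_\varphi}.$$

**Theorem 3.** *Let the means be fixed constants with $\delta\ne0$, and let the labels satisfy (L).*

*(a) There is one sequence of rules, depending on neither $\beta$ nor $f$, for which $\ln P/\ln P_B\to1$ at every regular $f$ with $\nu<m/2$. The same holds for $\nu=m/2$ provided that $\delta^2<2^{m+1}\min F_\varphi$.*

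*(b) Let $f_1,f_2$ be regular with $\nu_1,\nu_2>m/2$. Whether or not $\beta$ is known,*

$$\sup_\psi\min_{i=1,2}\frac{\ln P(\psi;\beta,f_i)}{\ln P_B(\beta,f_i)}\longrightarrow J(p_{\varphi_1},p_{\varphi_2}).$$

*When $\beta$ is unknown, attainability is understood over the model $\mathcal M_n$ generated by these two profiles. The limit is less than one unless $\varphi_1$ and $\varphi_2$ are proportional.*

*(c) For every sequence of rules and every $\eta>0$, there is an isotropic Matérn density at which $\liminf_n\ln P/\ln P_B\le\eta$.*

*Proof.* The sampled field has spectral density

$$F_N(\omega)=(2\pi N)^m\sum_jf\bigl(N(\omega+2\pi j)\bigr).$$

Regularity gives, uniformly on the torus,

$$N^{2\nu}F_N(\omega)\asymp(|\omega|+1/N)^{-2\nu-m},\qquad|\nabla\ln F_N(\omega)|\le\frac C{|\omega|+1/N}.$$

Since $2\nu+m>1$, the functions $1/(N^{2\nu}F_N)$ are uniformly Lipschitz. They converge pointwise, and hence uniformly, to $1/F_\varphi$, which is taken to be zero at the origin. Thus the shapes satisfy (A1) and converge to $p_\varphi$. Moreover,

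$$nc\asymp N^{2\nu},\qquad\max g\sim\frac{\delta^2N^{2\nu-m}}{2^m\min F_\varphi}.\tag{18}$$

In particular, (A2) holds. Remark 1 gives (A3) for every $r$.

(a) For large integers $j$, let $\mathcal G_n^{(j)}$ consist of all profiles with $\max g\le2$ and $nc\ge\ln n$ whose shapes are $j$-Lipschitz and satisfy the bound in (A1) with $b=j$. By Theorem 2(a), there is a strictly increasing sequence $n_j$ such that, for $n\ge n_j$, some rule has efficiency at least $1-1/j$ on $\mathcal G_n^{(j)}$. Use that rule when $n_j\le n<n_{j+1}$. By (18), the profile of each field in the statement belongs to $\mathcal G_n^{(j)}$ for all large $n$ and $j$.

(b) By (18), Theorem 2(c) applies to the two profiles, and the converse in Theorem 1 allows $\beta$ to be known. The limit follows because $J$ is continuous. As $\omega\to0$, we have $F_\varphi(\omega)\sim(2\pi)^m\varphi(\omega)$. Hence $p_\varphi$ determines $\varphi$ up to a constant factor, and (4) gives the last assertion.

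(c) Take isotropic Matérn densities with $\nu_1>m/2$ fixed and $k=2\nu_2+m\to\infty$. The functions

$$\Bigl(\sum_j|\omega+2\pi j|^{-k}\Bigr)^{-1/k}$$

increase to $|\omega|$, and $p_{\varphi_2}$ is proportional to their $k$th power. Therefore $p_{\varphi_2}(\omega)\to0$ except at the corners of the cube. By (3) and dominated convergence,

$$J(p_{\varphi_1},p_{\varphi_2})\le4\int\min(p_{\varphi_1},p_{\varphi_2})\to0.$$

Choose $\nu_2$ so that $J<\eta$. By (b), one of the two fields has $\ln P/\ln P_B\le\eta$ for infinitely many $n$. □

**Example 1.** The exponential correlation $e^{-|s|/\alpha}$ used in [4] has $\nu=1/2$. In the plane, Theorem 3(a) gives the full Bayes exponent for every fixed $\Delta>0$, although the rule is not told that the correlation is exponential.

On the line this model is critical. Here $\min F_N=\sigma^2\tanh\{1/(2N\alpha)\}$, so the threshold is

$$\Delta^2=|D|/\alpha.$$

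Below this value, Theorem 3(a) applies. Above it, Theorem 2(b) shows that arbitrarily small, $N$-dependent perturbations of the spectrum make the Bayes exponent unattainable.

**Example 2.** Whittle's model in the plane has $f(\omega)=\sigma^2\pi^{-1}\alpha^{-2}(\alpha^{-2}+|\omega|^2)^{-2}$ and is also critical. Writing $|\omega|^{-4}$ as a mixture of Gaussian functions shows that $F_\varphi$ is smallest at $(\pi,\pi)$. The sum of $(i^2+j^2)^{-2}$ over all odd integers $i,j$ equals $\pi^2G/8$, where $G$ is Catalan's constant. The threshold, in the same sense as in Example 1, is

$$\Delta^2=\frac{G|D|}{\pi\alpha^2}\approx0.292\,\frac{|D|}{\alpha^2}.$$

**Example 3.** Take an increasing domain on the line. Suppose the errors are either independent or have correlation $\rho^{|s|}$, for a fixed $0<\rho<1$. The two shapes are $1$ and $1-\theta\cos\omega$, where $\theta=2\rho/(1+\rho^2)$. If (A2) and (A3) hold and $\Delta^2/n\to\infty$ in both models, Theorem 2(c) gives the limiting optimal efficiency

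$$\max_{0\le u\le1}4u\left\{1-\frac u{\sqrt{1-(1-u)^2\theta^2}}\right\}.$$

This tends to approximately $0.847$ as $\rho\to1$.

Inequality (17) explains the threshold. Its logarithmic term measures how unlikely the data are to look compatible with both covariances, and contributes an exponent of order $n$. Its negative term measures the damage caused by not knowing which kriging weights to use, and contributes an exponent of order $\Delta_0^2$. The first term dominates at every frequency when the profiles do not exceed 2.

The converse also applies to prediction. With known means, any predictor $\hat\varepsilon$ of $\varepsilon(0)$ from the training sample gives a rule with error at most $\Pr\{|\hat\varepsilon-\varepsilon(0)|\ge|\delta|/2\}$. For two fields as in Theorem 3(b) with nonproportional tails, no predictor can therefore match the tail exponent of optimal kriging at both.

These results concern logarithms of error rates on fully labelled regular grids. They do not determine the ratio $P/P_B$, and they do not assert that the ordinary maximum likelihood plug-in rule attains the optimum in (9). The threshold for irregular designs is not determined here.
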